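# Shared variables determine the training sample sizes in semi-supervised nonparametric multiple-class classification

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a classification problem with many variables, each class may have its own set of relevant variables. Chen and Chang (2022) bound the excess error of a density-based rule by terms $n_y^{-2/(4+r_y)}$, where Class $y$ has $n_y$ labeled observations and $r_y$ relevant variables, and they use this bound to choose training sample sizes. We determine how far it can be improved for equally likely classes whose densities are bounded, $\beta$-smooth, and uniform in their irrelevant variables. With labeled data alone their exponent is optimal for $\beta=2$. With enough unlabeled data the exponent depends only on how many variables two classes *share*. For bounded numbers of classes and relevant variables, we find the minimax excess error up to constants, for all sample sizes, dimensions and overlap patterns. One classifier attains it without knowing the variable sets or their overlaps.

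We then treat three further settings, each with $n$ labeled observations per class. With a known mixture density and bounded overlaps and number of classes, arbitrarily many unshared variables cost only $n^{-1/4}$, apart from a logarithm in one borderline case. With a growing number of classes and polynomially many variables, we find the point at which unlabeled data stop helping. In fixed dimension, unknown distributions of independent noise variables cost as much as one shared variable.

## 1. Introduction

A classification rule is easier to interpret when each class is described by a few variables of its own. Chen and Chang (2022) build such a rule from the sparse density estimator of Liu, Lafferty and Wasserman (2007). In their model, the density of Class $y$ depends on a set $R_y$ of $r_y$ variables and is uniform in the others. They estimate each density from its own training sample and bound the excess error by a sum whose leading terms are $n_y^{-2/(4+r_y)}$. This bound underlies their method for choosing sample sizes, which starts from the premise that a class needs more training data when it has more relevant variables.

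Automatic data collection often supplies many more unlabeled observations than labeled ones. In this model they are very informative. They reveal the sum of the class densities, and an interaction among variables that only one class possesses appears unchanged in that sum. Labels are needed to learn which class owns the interaction, but not to learn its shape. The interactions among shared variables, on the other hand, cannot be separated without labels.

The value of unlabeled data has been studied under other assumptions. Castelli and Cover (1995) assume that the mixture identifies its components, so that labels serve only to name them. Dan et al. (2018) analyze this naming problem for many classes under gap conditions, and Hall and Zhou (2003) obtain identifiability from independence within classes. Rigollet (2007), Singh, Nowak and Zhu (2008), and Azizyan, Singh and Wasserman (2013) use cluster-type assumptions. Göpfert et al. (2019) point out that many known gains require the exact marginal distribution or a model that changes with the sample size. They construct examples in which a finite unlabeled sample improves the minimax rate over a fixed model. The model of Chen and Chang assumes neither identifiability nor clusters, and we show that it has this property.

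Our tools have close precedents. Hertrich, Ba and Steidl (2021) study mixtures whose parametric components are uniform outside small variable sets, and relate those sets to the analysis-of-variance (ANOVA) decomposition of the mixture. Sell, Berrett and Cannings (2023) threshold estimated ANOVA components to classify with missing data. The rate for a single function of a few unknown variables is familiar from regression (Yang and Tokdar, 2015). Recovering one class by subtraction from the mixture is the basis of positive-unlabeled learning (see du Plessis, Niu and Sugiyama, 2014). Our contribution is to find, with matching lower bounds, how the minimax error depends on the overlaps and on the labeled and unlabeled sample sizes together.

Section 2.1 describes the model, and Sections 2.2 and 2.3 construct the classifier. Section 2.4 gives its minimax rate and the resulting training sample sizes. Section 2.5 treats many relevant variables, many classes and unknown noise distributions. Section 3 contains two examples and Section 4 a summary. All proofs are in the Supplementary that follows.

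## 2. Pooled Component Classifier with Unlabeled Data

### 2.1 Model and classification rule

Let $X\in[0,1]^d$ and $Y\in\{1,\dots,c\}$, where $c,d\ge2$ and $P(Y=y)=1/c$. Fix $\beta>0$ and $\Lambda\ge2$, and put $\ell=\lceil\beta\rceil-1$. For a continuous function $g$, let $\|g\|_H$ be the smallest number that bounds both $|g|$ and the $(\beta-\ell)$-Hölder constant of the $\ell$th derivative of $g$ along every line parallel to an axis. Bounded second derivatives, as in Chen and Chang (2022), correspond to $\beta=2$. The class densities satisfy

$$f_y(x)=g_y(x_{R_y}),\qquad \|f_y\|_H\le\Lambda. \tag{1}$$

An *overlap pattern* consists of integers $1\le r_y\le r\le d$ and $0\le q_{yz}=q_{zy}\le\min(r_y,r_z)$. The model $\mathcal F$ contains all $(f_1,\dots,f_c)$ that satisfy (1) for some unknown sets with

$$|R_y|\le r_y,\qquad |R_y\cap R_z|\le q_{yz}\quad(y\ne z).$$

We write $\mathcal F(r,q)$ when all $r_y=r$ and all $q_{yz}=q$.

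We observe $n_y\ge0$ points from each $f_y$ and $N\ge0$ unlabeled points from $f_0=c^{-1}\sum_{y=1}^cf_y$, all independent. The error rate $L(\phi)$ of a rule $\phi$ exceeds the Bayes error $L^\star$ by

$$L(\phi)-L^\star=\frac1c\int\Big\{\max_{y\ge1}f_y(x)-f_{\phi(x)}(x)\Big\}dx. \tag{2}$$

The minimax excess error is $\mathcal E=\inf_{\hat\phi}\sup_{\mathcal F}E\{L(\hat\phi)-L^\star\}$. By (2), the rule $\hat\phi=\arg\max_{y\ge1}\hat f_y$ satisfies

$$L(\hat\phi)-L^\star\le\frac2c\int\max_{y\ge1}|\hat f_y-f_y|. \tag{3}$$

It is convenient to regard the unlabeled sample as a Class 0 that shares all the variables of every other class. We set $n_0=N$, $q_{0y}=q_{y0}=r_y$, $w_0=-c$ and $w_1=\dots=w_c=1$. Then

$$\sum_{y=0}^cw_yf_y=0. \tag{4}$$

### 2.2 Component estimation

Let $M_Tg$ be the integral of $g$ over the variables outside $T$. The ANOVA components of $g$ (Hoeffding, 1948) are

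$$g_S=\sum_{T\subset S}(-1)^{|S\setminus T|}M_Tg,\qquad S\subset\{1,\dots,d\}.$$

Components on different sets are orthogonal, and $M_Tg=\sum_{S\subset T}g_S$. If $g$ depends only on $x_R$, then $g_S=0$ unless $S\subset R$. A density has $g_\emptyset=1$. Relation (4) holds separately for each $S$.

Divide $[0,1]$ into $2^j$ equal intervals. Let $p_j(s,t)$ be the kernel of the orthogonal projection onto the piecewise polynomials of degree at most $\ell$. Given a sample $X_1,\dots,X_n$ from $g$, we estimate $g_S$ by

$$\hat g_S(x)=\frac1n\sum_{i=1}^n\mathcal K_{S,j}(x,X_i),\qquad \mathcal K_{S,j}(x,x')=\prod_{l\in S}\{p_j(x_l,x'_l)-1\}. \tag{5}$$

Unless stated otherwise, $j$ is the largest integer with $2^j\le n^{1/(2\beta+|S|)}$.

### 2.3 Pooling the components and algorithm of the classification rule

Every sample contributes its largest estimated components to a common pool. Each class then uses fresh observations to choose a combination from the pool. For this choice we use the minimum distance method of Yatracos (1985); see also Devroye and Lugosi (2001). Given functions $v_1,\dots,v_m$ and observations $X_1,\dots,X_n$, it selects a listed function $v$ that minimizes

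$$\max_{a,b}\Big|\int v\,\operatorname{sign}(v_a-v_b)-\frac1n\sum_{i=1}^n\operatorname{sign}(v_a-v_b)(X_i)\Big|. \tag{6}$$

**Algorithm 1: Pooled Component Classifier (PCC)**

*Data:* the samples $0,1,\dots,c$. *Input:* $\beta$ and $r$.

1. Order the indices $0,\dots,c$ by increasing sample size, breaking ties arbitrarily. Let $y^*$ be the first. If another sample has fewer than two points, return any rule. Otherwise split each of the other samples into halves.
2. For each $z\ne y^*$ and $k=1,\dots,r$, compute $\hat f_{z,S}$ for all $|S|=k$ from the first half of sample $z$. Keep the $c2^r$ estimates with the largest $L_1$ norms, or all of them if there are fewer. Replace the others by zero, and call the results $\tilde f_{z,S}$.
3. For each $y\ne y^*$, list the functions
$$1+\sum_{(z,S)\text{ kept}}\theta_{z,S}\frac{w_z}{w_y}\tilde f_{z,S},\qquad\theta_{z,S}\in\{-1,0,1\}.$$
Select $\hat f_y$ from this list by (6), using the second half of sample $y$.
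4. Put $\hat f_{y^*}=-\sum_{y\ne y^*}w_y\hat f_y/w_{y^*}$.

*Output:* $\hat\phi=\arg\max_{y\ge1}\hat f_y$.

The length of the list in Step 3 is bounded in terms of $c$ and $r$. The algorithm does not use the sets $R_y$ or the numbers $r_y$ and $q_{yz}$.

### 2.4 Minimax rate and training sample sizes of individual classes

For $k\ge0$, define

$$\psi_k(n)=n^{-\beta/(2\beta+k)}+\sqrt{k\log d/n},\qquad\psi_k(0)=\infty.$$

**Theorem 2.1.** *For every overlap pattern, every $d$, and all sample sizes $n_0,\dots,n_c$,*

$$\mathcal E\asymp\min\Big\{1,\ \max_{0\le y<z\le c}\psi_{q_{yz}}(n_y+n_z)\Big\}. \tag{7}$$

*The constants depend only on $c,r,\beta,\Lambda$. PCC attains the upper bound.*

The pairs containing Class 0 contribute $\psi_{r_y}(n_y+N)$. When $N=0$ these terms dominate, so for $\beta=2$ the exponent of Chen and Chang cannot be improved with labeled data alone. As $N$ grows these terms vanish, and only the overlaps remain.

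The theorem determines the training sample sizes. For $0<\epsilon<1$, put $t_k(\epsilon)=\max\{\epsilon^{-2-k/\beta},\,k\epsilon^{-2}\log d\}$ and consider the conditions

$$n_y+N\ge t_{r_y}(\epsilon),\qquad n_y+n_z\ge t_{q_{yz}}(\epsilon)\qquad(y\ne z;\ y,z\ge1). \tag{8}$$

If all of them hold, PCC has expected excess error at most $C\epsilon$. If one fails, then $\mathcal E\ge\epsilon/C$. The requirement on labeled data thus falls on pairs of classes, and either member of a pair can meet it. Under (8), for each $k$ the classes with at least $t_k(\epsilon)/2$ labeled observations form a vertex cover of the graph with edges $\{y,z\}$ such that $q_{yz}\ge k$.

### 2.5 Many variables, many classes and unknown noise

In this section $n_1=\dots=n_c=n\ge2$. We first remove the sparsity condition. The notation $N=\infty$ means that $f_0$ is known.

**Theorem 2.2.** *Let the model be $\mathcal F(r,q)$, with $N=\infty$ and $q\ne2\beta$. Then*

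$$\mathcal E\asymp\min\Big\{1,\ \psi_q(n)+\min\big(\sqrt{r/n},\,n^{-1/4}\big)\Big\}.$$

*The constants depend only on $c,q,\beta,\Lambda$, and not on $r$ or $d$. If $q=2\beta$, the lower bound still holds, and the upper bound holds with $n^{-1/4}\sqrt{\log n}$ in place of $n^{-1/4}$. The same bounds hold for all finite $N$ above a threshold that depends on $n$, $d$ and the other parameters.*

For $\beta=2$ and $q\ne4$, any number of unshared variables therefore costs no more labeled data than four shared ones. The exponent $1/4$ is the usual one for $\ell_1$-balls (Donoho and Johnstone, 1994). Here the $\ell_1$ constraint is not assumed. It follows because the pieces whose owners are unknown involve disjoint groups of unshared variables and add up to a bounded function.

Next we let the number of classes grow. Under (1) the Bayes accuracy lies between $1/c$ and $\Lambda/c$, so $c\,\mathcal E$ measures the relative loss of accuracy. Put $\delta_k(t)=(\log c/t)^{\beta/(2\beta+k)}$.

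**Theorem 2.3.** *Let the model be $\mathcal F(r,q)$, with $n\ge\log c$ and $rc\le d\le(rc)^\alpha$ for some $\alpha\ge1$. For every finite $N\ge0$,*

$$c\,\mathcal E\asymp\delta_r\Big(n+\frac N{c^2}\Big)+\delta_q(n)+\min\Big\{\sqrt{\frac{c\log c}n},\ \delta_r(n)\Big\}.$$

*The constants depend only on $r,\alpha,\beta,\Lambda$.*

The last term is the cost of deciding which class owns each component of the mixture. Once $c\ge(n/\log c)^{r/(2\beta+r)}$, it equals the rate $\delta_r(n)$ for $N=0$. No amount of unlabeled data then improves the rate, even if the variable sets are disjoint.

Finally, the gain does not require knowing the distributions of the irrelevant variables. Enlarge $\mathcal F(r,q)$ by allowing

$$f_y(x)=g_y(x_{R_y})\prod_{l\notin R_y}u_l(x_l),\qquad\|f_y\|_H\le\Lambda, \tag{9}$$

where the univariate densities $u_l$ are unknown but do not depend on the class.

**Theorem 2.4.** *In model (9), with constants depending only on $c,d,\beta,\Lambda$,*

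$$\mathcal E\asymp(n+N)^{-\beta/(2\beta+r)}+n^{-\beta/(2\beta+\max(q,1))}.$$

## 3. Examples

Both examples have $\beta=2$ and fixed $d$. Sample sizes are given up to constant factors.

### 3.1 Two classes with one shared variable

Suppose that two classes have six relevant variables each, one of them in common. With $n$ labeled observations per class and no other data, the minimax rate is $n^{-1/5}$. Adding $n^2$ unlabeled observations improves it to $n^{-2/5}$, and further unlabeled data do not change the rate. The labeled sample needed for excess error $\epsilon$ falls from $\epsilon^{-5}$ to $\epsilon^{-5/2}$. By Theorem 2.4, the same is true with unknown noise distributions.

### 3.2 Ten-class example

The first simulation of Chen and Chang uses $R_y=\{y,\dots,y+5\}$ for $y=1,\dots,10$. Its overlap pattern is $r_y=6$ and $q_{yz}=(6-|y-z|)_+$. Without unlabeled data, every class needs $\epsilon^{-5}$ observations in the worst case over this pattern. With $N=\epsilon^{-5}$, the following sizes satisfy (8).

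| Classes | 1, 3, 5, 7, 9 | 4, 8 | 6 | 2 | 10 |
|---|---|---|---|---|---|
| Labeled sample size | $\epsilon^{-9/2}$ | $\epsilon^{-4}$ | $\epsilon^{-3}$ | $\epsilon^{-2}$ | $0$ |

All ten classes have the same number of relevant variables, but these sizes are of five different orders. By (8), no exponent in the table can be lowered while the other entries are kept.

## 4. Summary

In the model with class-specific variables, the number of relevant variables determines how many observations are needed. For a fixed number of classes, the number of shared variables determines how many of them must be labeled. Our lower bounds also measure the cost of assigning unshared components to their classes. This cost stops growing with the number of variables, at order $n^{-1/4}$ when $q\ne2\beta$. It keeps growing with the number of classes until unlabeled data give no gain.

The results assume equal class probabilities, known smoothness and independent noise variables, and they impose no margin condition. The procedures search over variable sets and have not been tuned for computation. A factor $\sqrt{\log n}$ remains between the bounds of Theorem 2.2 when $q=2\beta$.

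## Supplementary

The letter $C$ denotes constants with the dependence allowed in the theorem being proved. The standard concentration and information inequalities used below are in Boucheron, Lugosi and Massart (2013) and Tsybakov (2009).

### S.1 Tools for the upper bounds

Integration over variables does not increase $\|\cdot\|_H$. Hence $\|f_0\|_H\le\Lambda$ and $\|g_S\|_H\le2^{|S|}\|g\|_H$.

The kernel $p_j$ is symmetric, is bounded by $C2^j$, and vanishes unless its arguments lie in the same interval. The univariate projection is therefore bounded on $L_\infty$, uniformly in $j$. Let $\Pi_j^S$ apply it to each variable in $S$. Taylor's theorem, used in one variable at a time, gives

$$\|g-\Pi_j^Sg\|_\infty\le C\|g\|_H2^{-j\beta}. \tag{S1}$$

With $D=2^{j|S|}$, we also have

$$|\mathcal K_{S,j}|\le CD,\qquad\int|\mathcal K_{S,j}(x,x')|\,dx'\le C. \tag{S2}$$

The estimator (5) has mean $\Pi_j^Sg_S$. If $g\le\Lambda$, its variance at each point is at most $CD/n$.

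**Lemma S.1.** *(a) Let $g$ be a density with $\|g\|_H\le\Lambda$, and let $|S|=k\ge1$. Then*

$$E\|\hat g_S-g_S\|_1\le Cn^{-\beta/(2\beta+k)},\qquad E\max_{|S|=k}\|\hat g_S-g_S\|_1\le C\psi_k(n).$$

*(b) Suppose that at most $s$ members of a family $(g_S)$ are nonzero, and that $\|\hat g_S-g_S\|\le Z$ for all $S$ in some norm. Keep the $s$ estimates of largest norm and replace the others by zero. Then every resulting error is at most $2Z$.*

*Proof.* The bias and variance bounds give the first claim. By (S2), changing one observation changes $\|\hat g_S-g_S\|_1$ by at most $C/n$. By McDiarmid's inequality this norm is sub-Gaussian about its mean, with variance factor $C/n$. There are at most $d^k$ sets, which gives the second claim.

For (b), if the estimate of a nonzero $g_S$ is dropped, then some $S'$ with $g_{S'}=0$ is kept. Thus $\|\hat g_S\|\le\|\hat g_{S'}\|\le Z$ and $\|g_S\|\le2Z$. ∎

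**Lemma S.2** (Yatracos, 1985). *If the observations in (6) have density $g$, the selected function satisfies*

$$E\|\hat v-g\|_1\le3\min_a\|v_a-g\|_1+C\sqrt{\log(2m)/n}.$$

*Proof.* Write $\Gamma(v)$ for the criterion (6). For each listed $v$,

$$\|\hat v-v\|_1\le\Gamma(\hat v)+\Gamma(v)\le2\Gamma(v)\le2\|v-g\|_1+2\Gamma(g).$$

Hoeffding's inequality gives $E\Gamma(g)\le C\sqrt{\log(2m)/n}$. ∎

### S.2 Upper bound in Theorem 2.1

Let $\rho$ be the maximum in (7). We may assume $\rho<1/2$. For $y\ne y^*$ we have $n_y\ge(n_y+n_{y^*})/2$, so

$$n_y^{-1/2}\le\sqrt2\,\rho. \tag{S3}$$

In particular, all these samples have more than two points.

For nonempty $S$, let $Y(S)=\{y\in\{0,\dots,c\}:f_{y,S}\ne0\}$. At most $c2^r$ of these sets are nonempty. If $y$ and $z$ are distinct members of $Y(S)$, then $|S|\le q_{yz}$. This holds also when one of them is 0, because $q_{0y}=r_y$.

Let $y(S)$ be the first member of $Y(S)$ in the order of Step 1. Every other $z\in Y(S)$ differs from $y^*$ and has $n_z\ge(n_z+n_{y(S)})/2$. Since $\psi_k$ increases with $k$, it follows that $\psi_{|S|}(n_z)\le\sqrt2\,\rho$. Lemma S.1 gives

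$$E\|\tilde f_{z,S}-f_{z,S}\|_1\le C\rho\qquad\text{for }z\in Y(S)\setminus\{y(S)\}. \tag{S4}$$

Fix $y\ne y^*$. For each $S$ with $y\in Y(S)$, approximate $f_{y,S}$ by $\tilde f_{y,S}$ if $y\ne y(S)$, and by

$$-\sum_{z\in Y(S)\setminus\{y\}}\frac{w_z}{w_y}\tilde f_{z,S}$$

if $y=y(S)$. By (4) and (S4), each approximation has expected $L_1$ error at most $C\rho$. Their sum plus 1 belongs to the list in Step 3.

Apply Lemma S.2 conditionally on the first halves of the samples. With (S3), it gives $E\|\hat f_y-f_y\|_1\le C\rho$. By (4), the same bound follows for $y^*$. Inequality (3) completes the proof. ∎

### S.3 Lower bounds in Theorems 2.1 and 2.2

Put a prior on the model, and let a bar denote the posterior mean given the data. Conditioning on the data in (2) gives

$$c\,\mathcal E\ge\int\Big\{E\max_{y\ge1}f_y(x)-E\max_{y\ge1}\bar f_y(x)\Big\}dx. \tag{S5}$$

The integrand is nonnegative by Jensen's inequality. We use the bounds $\mathrm{KL}(f,1)\le\|f-1\|_2^2$ and, when $g\ge1/2$, $\mathrm{KL}(f,g)\le2\|f-g\|_2^2$. The mutual information between the parameter and the data is at most the largest divergence of a data law from any fixed law.

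Suppose that the prior is given by independent uniform signs $\sigma_i$, and that any two data laws differing in one sign have divergence at most $2\eta^2$. The quantity $E|\bar\sigma_i|$ is the total variation distance between the laws of the data given $\sigma_i=1$ and $\sigma_i=-1$. Convexity and Pinsker's inequality give

$$E|\bar\sigma_i|\le\eta. \tag{S6}$$

Fix a smooth $\chi$ supported in $(0,1)$, with $\chi(1-t)=-\chi(t)$ and $\max\chi=1$. Put $\gamma=\int|\chi|$. Given a set $S$ of $k\ge1$ variables, divide $[0,1]^S$ into $J^k$ equal cubes. The *bump* of height $a$ on the cube with lower corner $e/J$ is

$$b(x)=a\prod_{l\in S}\chi(Jx_l-e_l).$$

It satisfies $\int b=0$, $\|b\|_1=\gamma^kaJ^{-k}$ and $\|b\|_2^2\le a^2J^{-k}$. Throughout, $\kappa>0$ is a sufficiently small constant. If $a\le\kappa J^{-\beta}$, then 1 plus any signed sum of bumps on distinct cubes is a density that is at least $1/2$ and has $\|\cdot\|_H\le2$.

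Fix $0\le z<y\le c$ and put $\nu=\max(1,n_y+n_z)$. In each construction, the labeled classes not mentioned are uniform.

**(a) The shape of a shared component.** Let $k=q_{yz}\ge1$. For a random function $h$ of at most $k$ variables with $\int h=0$, set $f_y=1+h$. If $z\ge1$, also set $f_z=1-h$. Then $f_0=1$ when $z\ge1$, and $f_0=1+h/c$ when $z=0$. In both cases only samples $y$ and $z$ depend on $h$. The largest class density is $1+|h|$ or $1+h_+$, respectively. Hence (S5) gives

$$c\,\mathcal E\ge\tfrac12\big(E\|h\|_1-E\|\bar h\|_1\big). \tag{S7}$$

Take $J=\lceil\nu^{1/(2\beta+k)}\rceil$, $a=\kappa J^{-\beta}$ and $h=\sum_i\sigma_ib_i$, summed over all $J^k$ cubes. Changing one sign gives divergence at most $8\nu a^2J^{-k}\le8\kappa^2$. By (S6), $E\|\bar h\|_1\le2\kappa\gamma^ka$, whereas $\|h\|_1=\gamma^ka$. Thus $\mathcal E\ge\nu^{-\beta/(2\beta+k)}/C$.

**(b) The identity of a shared variable.** In the setting of (a), take instead $h=a\chi(x_V)$, where $V$ is uniform on $\{1,\dots,d\}$ and $a=\kappa\min(1,\sqrt{\log d/\nu})$. The mutual information is at most $\nu a^2\le\kappa^2\log d$. By Fano's inequality, the posterior probabilities $\pi_l$ of $V=l$ satisfy

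$$E\max_l\pi_l\le\kappa^2+\log2/\log d.$$

By orthogonality, $\|\bar h\|_1\le\|\bar h\|_2\le a(\max_l\pi_l)^{1/2}$. For $d$ above a constant, this gives $E\|\bar h\|_1\le\gamma a/2$, and (S7) gives $\mathcal E\ge a/C$. For smaller $d$ the same bound follows from (a).

**(c) The owners of unshared variables.** Let $z\ge1$, $a=\kappa/\sqrt\nu$, and let $K$ be an integer with $1\le K\le\min(r_y,r_z,\sqrt\nu)$. Put

$$h_0=a\sum_{i\le K}\chi(x_i),\quad h=a\sum_{i\le K}\sigma_i\chi(x_i),\quad f_y=1+\frac{h_0+h}2,\quad f_z=1+\frac{h_0-h}2.$$

Variable $i$ belongs to Class $y$ if $\sigma_i=1$ and to Class $z$ otherwise. The variable sets are disjoint, and (1) holds because $Ka\le\kappa$. The mixture does not depend on the signs. Changing one sign gives divergence at most $2\kappa^2$. By (S6) and orthogonality,

$$E\|\bar h\|_1\le a\Big(\sum_iE\bar\sigma_i^2\Big)^{1/2}\le a\sqrt{\kappa K}.$$

The Khintchine and Cauchy–Schwarz inequalities give

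$$E\|h\|_1\ge\frac a{\sqrt3}\int\Big(\sum_i\chi(x_i)^2\Big)^{1/2}\ge\gamma a\sqrt{K/3}.$$

Where $h_0\ge0$, the integrand of (S5) equals $(E|h|-E|\bar h|)/2$. This function is nonnegative and is unchanged by the reflection $x\mapsto\mathbf 1-x$, which reverses the sign of $h_0$. Hence $c\,\mathcal E\ge(E\|h\|_1-E\|\bar h\|_1)/4$, and $\mathcal E\ge\sqrt{K/\nu}/C$.

For Theorem 2.1, use (a) and (b) when $q_{yz}\ge1$, and (c) with $K=1$ when $q_{yz}=0$.

For Theorem 2.2, take two labeled classes. The mixture is then fixed in each construction, so the bounds remain valid when it is known. Use (c) with $K=\min(r,\lfloor\sqrt{2n}\rfloor)$, together with (a) and (b) if $q\ge1$. If $q=0$, the bound from (c) already dominates $\psi_0(n)$. None of these constants depends on $r$. ∎

### S.4 Upper bound in Theorem 2.2

**Lemma S.3.** *Let $G_i(u,v_i)$ be finitely many functions, where $u,v_1,v_2,\dots$ are disjoint groups of variables and $u$ has at most $q$ coordinates. Suppose that $\int G_i\,dv_i=0$ and that $\|\sum_{i\in I}G_i\|_H\le C$ for every index set $I$. If $q\ne2\beta$, then*

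$$\sum_i\min(\|G_i\|_2^2,1/n)\le C\big(n^{-1/2}+n^{-2\beta/(2\beta+q)}\big).$$

*If $q=2\beta$, the sum is at most $Cn^{-1/2}\log n$.*

*Proof.* Let $\Pi_j$ be the projection in the variables $u$. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. By (S1), $|\sum_{i\in I}\Delta_jG_i|\le C2^{-j\beta}$ for every $I$. At a given point, apply this to the positive terms and to the negative terms. We obtain

$$\sum_i|\Delta_jG_i(u,v_i)|\le C2^{-j\beta}\qquad\text{for all }u,v_1,v_2,\dots. \tag{S8}$$

A function $g(u)$ in the range of $\Pi_j$ satisfies $\|g\|_\infty\le C2^{jq}\|g\|_1$, and hence $\|g\|_2\le C2^{jq/2}\|g\|_1$. Integrating (S8) over $u$ therefore gives

$$\sum_i\|\Delta_jG_i(\cdot,v_i)\|_{L_2(du)}\le C2^{j(q/2-\beta)}.$$

The groups $v_i$ are disjoint, so we may take the supremum over $v_i$ in each term separately. Thus $\sum_i\|\Delta_jG_i\|_2\le C2^{j(q/2-\beta)}$.

Choose $j^*$ with $2^{j^*}\asymp n^{1/(2\beta+q)}$. The remainders $G_i-\Pi_{j^*}G_i$ integrate to zero in $v_i$, so they are orthogonal. By (S1), their squared norms sum to at most $C2^{-2j^*\beta}$. For $a,b\ge0$ we have $\min\{(a+b)^2,1/n\}\le2a/\sqrt n+2b^2$. Therefore

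$$\sum_i\min(\|G_i\|_2^2,1/n)\le\frac C{\sqrt n}\sum_{j=0}^{j^*}2^{j(q/2-\beta)}+C2^{-2j^*\beta}.$$

Summing the geometric series proves the lemma. ∎

**Reduction to known intersections.** A *guess* is a family of sets $T_{yz}$ of size at most $q$, one for each unordered pair of labeled classes. There are at most $(d+1)^{qc^2}$ guesses. For each guess, we construct below an estimate of $f_y$ from $f_0$ and half of sample $y$. We then select among these estimates by (6), using the other half. By Lemma S.2 the selection costs at most $C\psi_q(n)$. It is therefore enough to analyze the correct guess $T_{yz}=R_y\cap R_z$.

Put $T_y=\bigcup_{z\ne y}T_{yz}$ and $T=\bigcup_yT_y$. Then $R_y\cap T=T_y$, and each variable outside $T$ belongs to at most one class. Write

$$f_y=\sum_{A\subset T_y}F_A,\qquad F_A=\sum_{S:\,S\cap T=A}f_{y,S}.$$

There are at most $2^{cq}$ sets $A$, and we estimate each $F_A$ separately.

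If $A$ lies in none of the sets $T_{yz}$, then no other class contains $A$. Hence $F_A=c\sum_{S\cap T=A}f_{0,S}$, which is known.

Otherwise $|A|\le q$. We estimate $f_{y,A}$ by (5), or by 1 if $A$ is empty. The expected $L_1$ error is at most $Cn^{-\beta/(2\beta+q)}$. It remains to estimate $F_A-f_{y,A}$.

**Blocks of unshared variables.** Join two variables outside $T$ if both lie in a set $S$ with $f_{0,S}\ne0$. Let $B_1,B_2,\dots$ be the connected components of this graph. Each such $S$ lies in the variable set of some class. Hence, for every $z$, each block $B_i$ is either contained in $R_z$ or disjoint from it. Define the known, mutually orthogonal functions

$$G_i=c\sum_{S:\ S\cap T=A,\ \emptyset\ne S\setminus T\subset B_i}f_{0,S}.$$

If $S$ contains a variable of $R_z\setminus T$, then no other class has a component on $S$, so $f_{z,S}=cf_{0,S}$. When this component is nonzero, $S\setminus T$ lies in a single block. It follows that

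$$F_A-f_{y,A}=\sum_i\theta_iG_i,\qquad\theta_i=\mathbf 1\{B_i\subset R_y\},\qquad\int G_if_y=\theta_i\|G_i\|_2^2.$$

If $\|G_i\|_2^2>1/n$, let $\hat\theta_i$ be the sample mean of $G_i/\|G_i\|_2^2$. Otherwise let $\hat\theta_i=0$. Orthogonality and $f_y\le\Lambda$ give

$$E\Big\|\sum_i(\hat\theta_i-\theta_i)G_i\Big\|_2^2\le C\sum_i\min(\|G_i\|_2^2,1/n). \tag{S9}$$

The block of a nonzero $G_i$ lies in some $R_z$. There are at most $cr$ such blocks, so (S9) is at most $Cr/n$.

For a second bound, let $I$ index any collection of blocks inside one $R_z$, and let $B$ be their union. Inclusion–exclusion gives

$$\sum_{i\in I}G_i=\sum_{S:\ S\cap T=A,\ \emptyset\ne S\setminus T\subset B}f_{z,S}=\sum_{A'\subset A}(-1)^{|A\setminus A'|}(M_{A'\cup B}-M_{A'})f_z.$$

This function has $\|\cdot\|_H\le2^{q+1}\Lambda$. Splitting an arbitrary $I$ by classes, we get $\|\sum_{i\in I}G_i\|_H\le2^{q+1}c\Lambda$. Lemma S.3, with $u=x_A$ and $v_i=x_{B_i}$, now bounds (S9). Take the smaller of the two bounds, use $\|\cdot\|_1\le\|\cdot\|_2$, and sum over $A$. With (3), this proves the theorem for $N=\infty$.

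**Finite $N$.** Fix all parameters except $N$. The model is compact in the supremum norm, by the Arzelà–Ascoli theorem. The rule constructed for a given mixture $g$ has a risk that is continuous in $(f_1,\dots,f_c)$. By compactness, this risk is at most twice the bound just proved whenever $f_0$ lies in some open $L_1$ neighborhood $U_g$ of $g$.

Finitely many $U_g$ cover all mixtures, and this cover has a positive Lebesgue number. By Lemma S.1, the unlabeled sample estimates $f_0$ consistently in $L_1$, uniformly over the model. It can therefore select a member of the cover that contains $f_0$, with probability tending uniformly to one. We use the rule attached to that member. ∎

### S.5 Proof of Theorem 2.3

**Upper bound.** We use a consequence of Bernstein's inequality. Suppose that each of $W_1,\dots,W_m$ is a sum of independent centered terms bounded by $b$, with total variance at most $v$. Then

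$$E\max_i|W_i|\le C\big\{\sqrt{v\log(2m)}+b\log(2m)\big\}. \tag{S10}$$

Note also that $\log d\le C\log c$.

*Case 1: $\sqrt{c\log c/n}\le\delta_r(n)$.* There are at most $(d+1)^{rc}$ admissible choices of $(R_1,\dots,R_c)$. For each choice, estimate $f_y$ by 1 plus the sum of the following estimates over nonempty $S\subset R_y$.

- If $|S|>q$ and $N/c^2>n$, use $c\hat f_{0,S}$ and put $t=N/c^2$.
- Otherwise use $\hat f_{y,S}$, computed from half of sample $y$, and put $t=n$.

In both cases take the largest $j$ with $2^j\le(t/\log c)^{1/(2\beta+|S|)}$.

For the correct choice of sets, $cf_{0,S}=f_{y,S}$ whenever $S\subset R_y$ and $|S|>q$. Each estimate thus has mean $\Pi_j^Sf_{y,S}$ and bias at most $C\delta_{|S|}(t)$. At a fixed $x$, its centered version satisfies the hypothesis of (S10) with $v,b\le C2^{j|S|}/t$. Applying (S10) for each size of $S$ gives

$$E\max_y|\hat f_y(x)-f_y(x)|\le C\{\delta_q(n)+\delta_r(n+N/c^2)\}.$$

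By (3), the same bound holds for $c$ times the expected excess error of the corresponding rule.

Among the rules for all choices of sets, select the one that classifies the most held-out observations correctly. With $n'=\lfloor n/2\rfloor$ held-out observations per class, this count divided by $n'$ has mean $c\{1-L(\phi)\}\le\Lambda$. Its variance is at most $\Lambda/n'$, and its terms are bounded by $1/n'$. The logarithm of the number of rules is at most $Cc\log c$, and $c\log c\le n$ in this case. By (S10), selection adds at most $C\sqrt{c\log c/n}$ to $c\,\mathcal E$.

*Case 2: $\sqrt{c\log c/n}>\delta_r(n)$.* Use only labeled data, with the largest $j$ such that $2^j\le(n/\log c)^{1/(2\beta+r)}$. Then $2^{jr}\le c$. Let

$$Z=\max_{y\ge1}\ \max_{1\le|S|\le r}\|\hat f_{y,S}-f_{y,S}\|_\infty.$$

On each dyadic cube, $\hat f_{y,S}-E\hat f_{y,S}$ is a polynomial of degree at most $\ell$ in each variable. Its supremum there is at most $C$ times its maximum over a fixed grid of $(\ell+1)^{|S|}$ points. Altogether there are at most $c^C$ such values. Hence (S1) and (S10) give $EZ\le C\delta_r(n)$.

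For each class, keep the $2^r$ estimates of largest supremum norm. By Lemma S.1(b), their sum plus 1 is within $2^{r+2}Z$ of $f_y$ everywhere. By (3), $c\,\mathcal E\le C\delta_r(n)$.

**Lower bound.** For $c$ below any fixed constant, the claim follows from Theorem 2.1. Suppose that $c$ is large. We use three priors of the form

$$f_y=1+\sum_{i\le K:\ \tau_i=y}b_{yi},$$

where the $b_{yi}$ are bumps of height $a$ in $k$ variables and $K=J^k$. The *owners* $\tau_i$ lie in $\{1,\dots,c-1\}$, so $f_c=1$.

1. *Shared variables.* Here $k=q\ge1$ and $t=n$. For every $y$, $b_{yi}$ is the bump on the $i$th cube in the same $q$ variables. The owners are independent and uniform.
2. *Unknown owners.* Here $k=r$, $t=n$ and $K\le c/2$. For every $y$, $b_{yi}$ is the bump on the first cube in the $i$th of $K$ disjoint sets of $r$ variables. The owners are drawn uniformly without replacement.
3. *Unknown mixture.* Here $k=r$ and $t=n+N/c^2$. The classes have fixed disjoint sets of $r$ variables, and $b_{yi}$ is the bump on the $i$th cube in the variables of Class $y$. The owners are independent and uniform.

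Let $J$ be the largest integer with $J^{2\beta+k}\le t/\log c$, subject in prior 2 to $J^r\le c/2$. Put $a=\kappa\sqrt{K\log c/t}$. Then $J\ge1$ and $a\le\kappa J^{-\beta}$. Since $d\ge rc$, all three priors are supported on $\mathcal F(r,q)$. The three values of $a$ have the orders

$$\delta_q(n),\qquad\min\{\sqrt{c\log c/n},\delta_r(n)\},\qquad\delta_r(n+N/c^2).$$

If $q=0$, the second dominates $\delta_0(n)$. It suffices to prove $c\,\mathcal E\ge a/C$ for each prior.

*The Bayes rule.* Let $\mu>0$ be the volume of $\{x\in[0,1]^k:\prod_l\chi(x_l)\ge1/2\}$. Given the owners, each event $\{b_{\tau_i,i}\ge a/2\}$ has volume $\mu/K$. In prior 1 these events are disjoint. In priors 2 and 3 they are disjoint within a class, and different classes involve disjoint variables. Their union therefore has volume at least $1-e^{-\mu}\ge\mu/2$. On this union some density is at least $1+a/2$, and $f_c=1$ everywhere. Thus

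$$\int\max_yf_y\ge1+\mu a/4. \tag{S11}$$

*Any rule based on the data.* Let $\pi_{yi}$ be the posterior probability of $\tau_i=y$. Let $\hat\tau_i$ maximize it, and let $W$ count the indices with $\hat\tau_i=\tau_i$. Bumps with different indices $i$ are orthogonal, and $\bar f_y-1=\sum_i\pi_{yi}b_{yi}$. Hence

$$\int\max_y(\bar f_y-1)\le\Big(\sum_y\|\bar f_y-1\|_2^2\Big)^{1/2}\le a\Big(\frac1K\sum_i\max_y\pi_{yi}\Big)^{1/2}.$$

Taking expectations gives

$$E\int\max_y\bar f_y\le1+a\sqrt{EW/K}. \tag{S12}$$

The labeled samples have total divergence at most $na^2$ from uniform samples. In priors 1 and 2, the law of the unlabeled sample does not depend on the owners. In prior 3, its divergence from a uniform sample is at most $Na^2/c^2$. The mutual information $\mathcal I$ between the owners and the data is therefore at most $ta^2=\kappa^2K\log c$.

Under each prior, any $m$ specified owners take specified values with probability at most $(2/c)^m$. If the owners were independent of the data, expanding the product would give

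$$E\,c^W=E\prod_i\big(1+(c-1)\mathbf 1\{\hat\tau_i=\tau_i\}\big)\le3^K.$$

The Donsker–Varadhan inequality now gives $(\log c)EW\le\mathcal I+K\log3$ under the true joint law. Combining this with (S5), (S11) and (S12), we obtain

$$c\,\mathcal E\ge a\Big\{\frac\mu4-\Big(\kappa^2+\frac{\log3}{\log c}\Big)^{1/2}\Big\}\ge\frac{\mu a}8$$

for small $\kappa$ and large $c$. ∎

### S.6 Proof of Theorem 2.4

**Upper bound.** The number of choices of $(R_1,\dots,R_c)$ is bounded. By sample splitting and Lemma S.2, we may treat these sets as known, at an extra cost of $Cn^{-1/2}$.

If variable $l$ is relevant to every class, set $u_l=\hat u_l=1$. Otherwise $u_l$ is a univariate marginal of some class. Lemma S.1 gives an estimate with expected $L_1$ error at most $Cn^{-\beta/(2\beta+1)}$. Its normalized positive part is a density $\hat u_l$ with the same order of error.

Define operators

$$Q_lg=u_l(x_l)\int g\,dx_l,\qquad D_S=\prod_{l\in S}(\mathrm{Id}-Q_l)\prod_{l\notin S}Q_l.$$

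The $Q_l$ commute and are contractions on $L_1$. Also $\sum_SD_S=\mathrm{Id}$ and $D_S=D_SM_S$. Since $Q_lf_y=f_y$ for $l\notin R_y$, we have $D_Sf_y=0$ unless $S\subset R_y$. A set of more than $q$ variables lies in at most one $R_y$, so

$$f_y=\sum_{S\subset R_y,\ |S|\le q}D_SM_Sf_y+c\sum_{S\subset R_y,\ |S|>q}D_SM_Sf_0. \tag{S13}$$

Replacing each $u_l$ by $\hat u_l$ changes $D_S$ by at most $C\sum_l\|\hat u_l-u_l\|_1$ in the operator norm on $L_1$. By Lemma S.1, the marginal $M_Sg=\sum_{A\subset S}g_A$ can be estimated from $m$ observations with expected $L_1$ error at most $Cm^{-\beta/(2\beta+|S|)}$. If $N>n$, substitute these estimates in (S13). If $N\le n$, substitute them in $f_y=\sum_{S\subset R_y}D_SM_Sf_y$. In both cases (3) gives the stated bound.

**Lower bound.** The model contains $\mathcal F(r,q)$, so Theorem 2.1 gives everything except the term $n^{-\beta/(2\beta+1)}$ when $q=0$. For this term, take $h(x_1)$ as in S.3(a), with $k=1$ and $\nu=2n$. Put

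$$f_1=1+h,\qquad f_2=\dots=f_c=1-\frac h{c-1}.$$

These densities satisfy (9) with $R_1=\{1\}$, all other sets empty, $u_1=1-h/(c-1)$, and all other $u_l=1$. The mixture is uniform, and changing one sign again gives divergence at most $8\kappa^2$. Moreover,

$$\int\max_yf_y=1+\frac c{2(c-1)}\|h\|_1,$$

and the same identity holds for the posterior means. Thus (S7) holds, and the calculation in S.3(a) completes the proof. ∎

## References

Azizyan, M., Singh, A. and Wasserman, L. (2013). Density-sensitive semisupervised inference. *Ann. Statist.* 41.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Castelli, V. and Cover, T. M. (1995). On the exponential value of labeled samples. *Pattern Recognition Letters* 16.

Chen, W.-P. N. and Chang, Y.-c. I. (2022). Determination of class-specific variables in nonparametric multiple-class classification. arXiv:2205.03623.

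Dan, C., Leqi, L., Aragam, B., Ravikumar, P. and Xing, E. P. (2018). Sample complexity of nonparametric semi-supervised learning. arXiv:1809.03073.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99.

du Plessis, M. C., Niu, G. and Sugiyama, M. (2014). Analysis of learning from positive and unlabeled data. *NeurIPS.*

Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I. and Urner, R. (2019). When can unlabeled data improve the learning rate? arXiv:1905.11866.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* 31.

Hertrich, J., Ba, F. A. and Steidl, G. (2021). Sparse mixture models inspired by ANOVA decompositions. arXiv:2105.14893.

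Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Liu, H., Lafferty, J. and Wasserman, L. (2007). Sparse nonparametric density estimation in high dimensions using the rodeo. *AISTATS.*

Rigollet, P. (2007). Generalization error bounds in semi-supervised classification under the cluster assumption. *J. Mach. Learn. Res.* 8.

Sell, T., Berrett, T. B. and Cannings, T. I. (2023). Nonparametric classification with missing data. arXiv:2305.11672.

Singh, A., Nowak, R. and Zhu, X. (2008). Unlabeled data: now it helps, now it doesn't. *NeurIPS.*

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* 43.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
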